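\documentclass[a4paper,10pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\st}{\mathrm{s.t.}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Reformulating Integer Minkowski Programs]
{A Short Proof that Integer Minkowski Programs\\
Have Integer Linear Reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eisenschmidt, K\"oppe and Laugier showed that a Minkowski program over a
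finitely generated family of sets is equivalent to an integer linear program,
and that this applies to the integer fibers and to the polytopes of a fixed
matrix. Finite generation came from two unrelated theorems, one on antichains
of monomial ideals and one on integral decompositions of polytopes. We give a
self-contained proof in which one short lemma replaces both. Its only tool is
the fact that an unbounded linear program has an improving ray. The same proof
covers fibers with both integer and continuous coordinates.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that capacities are to be bought for the links of a communication
network. The network is \emph{survivable} if the demands can still be routed
after each failure from a given list. The direct model of this problem has a
separate copy of the flow variables for each failure. A \emph{projected
formulation} has no flow variables at all. \citet{SD} used such a formulation
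for fractional flows.

\citet*{EKL} obtained one for integral flows as well. They introduced
\emph{integer Minkowski programs}, whose constraints are functions of the whole
set of feasible routings, and proved that these can be rewritten as integer
linear programs. Their result has two parts.
\begin{enumerate}
\item[(R)] The reformulation is valid whenever the family of sets has a finite
generating set under Minkowski addition (their Theorem~2.6, and Lemma~2.11 for
truncated sets).
\item[(F)] The integer fibers of a matrix have such a generating set, and so do
its polytopes with integral right-hand sides. For these families the
reformulation therefore always exists (their Corollaries~3.7 and~4.6).
\end{enumerate}
Part (R) is a direct verification. The difficulty lies in (F), for which they
quote two theorems.

For integer fibers they quote the finiteness of the set of \emph{atomic fibers}
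with respect to a monoid of right-hand sides \citep*{EHK}. This extends work of
\citet{AHLM} and \citet{Mac}, and it rests on Maclagan's theorem that
antichains of monomial ideals are finite. Her proof treats artinian ideals by
an ascending chain argument, and then uses primary decomposition and repeated
passage to subsequences. \citet{AP} gave a short proof within the theory of
well-quasi-orders. For polytopes the quoted result is the decomposition theorem
of \citet*{HKW}, which is based on Hilbert bases of cones of right-hand sides.

Another approach to integer fibers comes from stochastic programming. A lemma
of \citet{Klein}, strengthened by \citet[Theorem~4.1]{CEPVW}, implies that for
each large $z$ there is a small $z'$ such that every nonnegative integer
solution of $Ax=z$ dominates a nonzero one of $Ay=z'$. Klein's proof uses the
Steinitz lemma, and the later proof uses the Minkowski--Weyl theorem and
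determinant estimates. Both give explicit bounds.

\subsection*{Contribution of this paper}
We prove (R) and (F) without any of these results. The new step is the proof of
Lemma~\ref{lem:split}. Of each solution we remember only which coordinates
exceed a threshold~$K$. This sorts the right-hand sides into finitely many
classes. Each class lies in the projection of a polyhedron \emph{whose
recession cone does not depend on~$K$}. We may therefore pick integer rays of
these cones first and choose $K$ afterwards, larger than all their entries. A
class with a ray allows us to subtract that ray, and a class without one is
finite. The argument makes no distinction between integer and continuous
variables, and it needs no estimates.

The closest earlier argument is that of Klein and of Cslovjecsek et al., from
whom we take the idea of finding the common summand in an intersection of
cones. Splitting a fiber by componentwise domination is due to \citet{Mac}, and
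treating the monoid coefficients as extra variables is due to \citet*{EHK}. A
division into bounded and free coordinates also underlies the standard pairs
used by \citet{AHLM}. Our proof of (R) is the original verification, condensed
so that it also handles truncation.

\subsection*{Outline}
Section~\ref{sec:imp} contains the definitions and proves (R).
Section~\ref{sec:fibers} proves (F). Section~\ref{sec:net} derives the
projected formulation of survivable network design.

\section{Integer Minkowski programs}\label{sec:imp}

\subsection{Definitions and the reformulation theorem}
We write $X+Y=\{x+y: x\in X,\ y\in Y\}$. For $\lambda\in\Z_+$, the set
$\lambda X$ is the sum of $\lambda$ copies of~$X$. The empty sum is $\{0\}$.

\begin{Definition}
A mapping $\cA\colon\Z^d\to2^{\R^n}$ is \emph{superadditive} if $0\in\cA(0)$
and $\cA(z)+\cA(z')\subseteq\cA(z+z')$ for all $z,z'$. Given finitely many
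vectors $z^j\in\Z^d$, $j\in J$, with $\cA(z^j)\ne\emptyset$, put
\[
 z(\lambda)=\sum_{j\in J}\lambda_jz^j,\qquad
 X(\lambda)=\sum_{j\in J}\lambda_j\cA(z^j)\qquad(\lambda\in\Z_+^J).
\]
The $z^j$ form a \emph{generating set} if for every $z$ with
$\cA(z)\neq\emptyset$ there is a $\lambda$ with $z=z(\lambda)$ and
$\cA(z)=X(\lambda)$.
\end{Definition}

\begin{Definition}
Let $\kappa$ be a function with values in $\R\cup\{+\infty\}$, defined on a
family of sets that contains $\emptyset$ and all $\cA(z)$ and is closed under
finite sums, with $\kappa(\emptyset)=+\infty$. It is \emph{Minkowski-additive}
if $\kappa(\{0\})=0$ and $\kappa(X+Y)=\kappa(X)+\kappa(Y)$. It is
\emph{antitone} if $\kappa(Y)\le\kappa(X)$ whenever $X\subseteq Y$.
\end{Definition}

\begin{Definition}
Let $\cA$ be superadditive and let $\kappa^1,\dots,\kappa^k$ be
Minkowski-additive and antitone. For a matrix $B$, vectors $\gamma,v,h_i$ and
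reals $\delta_i$, the associated \emph{(mixed-)integer Minkowski program} is
\begin{equation}\label{IMP}
\begin{aligned}
\min\quad&\gamma^Tz\\
\st\quad&\cA(z)\ne\emptyset,\quad Bz=v,\quad z\in\Z^d,\\
&\kappa^i(\cA(z))+h_i^Tz\le\delta_i\qquad(i=1,\dots,k).
\end{aligned}
\end{equation}
\end{Definition}

We use the convention $0\cdot\infty=0$. Thus a variable with an infinite
coefficient in the next program must vanish and can be deleted.

\begin{Theorem}[\citealp*{EKL}]\label{thm:R}
Let $\{z^j\}_{j\in J}$ be a finite generating set of~$\cA$. Then
$\lambda\mapsto z(\lambda)$ maps the feasible set of the integer linear program
\begin{equation}\label{ILP}
\begin{aligned}
\min\quad&\sum_{j\in J}(\gamma^Tz^j)\lambda_j\\
\st\quad&\sum_{j\in J}(Bz^j)\lambda_j=v,\quad\lambda\in\Z_+^J,\\
&\sum_{j\in J}\bigl[\kappa^i(\cA(z^j))+h_i^Tz^j\bigr]\lambda_j\le\delta_i
\qquad(i=1,\dots,k)
\end{aligned}
\end{equation}
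onto the feasible set of \eqref{IMP}, and it preserves objective values.
\end{Theorem}

\begin{proof}
Call a pair $(z,X)$ \emph{admissible} if it satisfies the constraints of
\eqref{IMP} with $X$ in place of $\cA(z)$. By additivity, $\lambda$ is feasible
exactly when $(z(\lambda),X(\lambda))$ is admissible, and its cost is
$\gamma^Tz(\lambda)$. By antitonicity, enlarging $X$ preserves admissibility.
Since $X(\lambda)\subseteq\cA(z(\lambda))$, feasible points map to feasible
points. The map is onto because every admissible pair $(z,\cA(z))$ has the form
$(z(\lambda),X(\lambda))$.
\end{proof}

When this conclusion holds, we say that \eqref{ILP} \emph{reformulates} the
program.

\begin{Remark}
Our definitions spell out what the original proof uses: it includes the empty
sum $\lambda=0$, and it applies $\kappa^i$ to the sets $X(\lambda)$. The
original definition mentions only sets in the range of~$\cA$, and this would
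not suffice. Take $\cA(z)=\{x\in\Z_+^2:x_1-x_2=z\}$, with generators $0,1,-1$,
and $\kappa(\cA(z))=-|z|$. These sets are pairwise disjoint, and
$\cA(z)+\cA(z')$ is one of them only if $zz'\ge0$. So $\kappa$ is antitone and
additive on the range. The constraints $z=0$, $\kappa(\cA(z))\le-1$ are
infeasible, but using the generators $1$ and $-1$ once each satisfies
\eqref{ILP}.
\end{Remark}

\subsection{Truncated sets}
Write $c\sqsubseteq x$ if $c_ix_i\ge0$ and $|c_i|\le|x_i|$ for all~$i$. For
$\cC\subseteq\R^n$, the \emph{truncation} $\tr_\cC X$ is obtained from $X$ by
deleting each $x$ with $c\sqsubseteq x$ for some $c\in\cC$. The
\emph{truncated program} is \eqref{IMP} with $\tr_\cC\cA(z)$ in place of
$\cA(z)$. We call the truncation \emph{compatible} if
$\kappa^i(\tr_\cC\cA(z))$ is defined and equals $\kappa^i(\cA(z))$ for all $i$
and~$z$. When $k=0$ this says nothing, and we require instead that no nonempty
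$\cA(z)$ becomes empty.

\begin{Corollary}\label{cor:tr}
Let the truncation be compatible. Suppose that for every $z$ with
$\tr_\cC\cA(z)\neq\emptyset$ there is a $\lambda$ with $z=z(\lambda)$ and
$\tr_\cC\cA(z)\subseteq X(\lambda)$. Then \eqref{ILP} reformulates the
truncated program.
\end{Corollary}

\begin{proof}
If $z$ is feasible, then enlarging $\tr_\cC\cA(z)$ to $X(\lambda)$ shows that
this $\lambda$ is feasible. If $\lambda$ is feasible, then
$(z(\lambda),\cA(z(\lambda)))$ is admissible, as before. Truncation does not
change the values $\kappa^i$. It leaves the set nonempty, because $\kappa^1$ is
finite on it or, for $k=0$, by assumption.
\end{proof}

Every generating set of $\cA$ satisfies the hypothesis. So does every
generating system of the truncated family in the sense of
\citet*[Lemma~2.11]{EKL}, since there
$\tr_\cC\cA(z)\subseteq\sum_j\lambda_j\tr_\cC\cA(z^j)\subseteq X(\lambda)$.

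\section{The integer and mixed-integer cases: Splitting of fibers}
\label{sec:fibers}

In this section we construct the generating sets. Fix $A\in\Z^{d\times n}$, a
number $p\in\{0,\dots,n\}$ and a finitely generated monoid $M=G\Z_+^t$, where
$G\in\Z^{d\times t}$. For instance, $M$ may be $\Z^d$ or any sublattice. The
\emph{fibers}
\begin{equation}\label{fiber}
 \cA(z)=\{x\in\Z_+^p\times\R_+^{n-p}:Ax=z\}\quad(z\in M),\qquad
 \cA(z)=\emptyset\quad(z\notin M)
\end{equation}
define a superadditive mapping.

We use one fact from linear programming.
\begin{itemize}
\item[($*$)] Let $D$ be an integer matrix and $g$ an integer vector. If
$g^Tx\le0$ for all integer solutions of $Dx\le0$, then $g^Tx$ is bounded above
on every polyhedron $\{x:Dx\le b\}$.
\end{itemize}
Indeed, the hypothesis extends to rational solutions by scaling. Farkas' lemma
over $\mathbb Q$ \citep[Chapter~7]{Sch} then gives $g^T=\mu^TD$ with $\mu\ge0$,
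and so $g^Tx\le\mu^Tb$.

\subsection{The splitting lemma}
A small case shows what we are looking for.

\begin{Example}
If $z\ge12$, every nonnegative real solution of $2x_1+3x_2=z$ has $x_1\ge3$ or
$x_2\ge2$. So we can subtract $(3,0)$ or $(0,2)$ from it. Both are integer
solutions for the \emph{same} right-hand side~$6$. Hence, for $M=\Z$ and
any~$p$, we have $\cA(z)=\cA(6)+\cA(z-6)$.
\end{Example}

For $u\in\R_+^t$ put
\[
 C_u=\{(u,x): x\in\R_+^n,\ Ax=Gu\}\subseteq\R_+^{t+n}.
\]
We say that $w$ \emph{dominates} $\bar w$ if $w\ge\bar w$ componentwise.

\begin{Lemma}\label{lem:split}
There is a finite set $U\subseteq\Z_+^t$ with the following property. For each
$u\in\Z_+^t\setminus U$ there is a nonzero $r\in U$ such that every point of
$C_u$ dominates an integer point of~$C_r$.
\end{Lemma}

\begin{proof}
A \emph{type} is a family $\cS$ of subsets of $\{1,\dots,t+n\}$. There are
finitely many types. For $K\ge0$, let $Q(\cS,K)$ be the polyhedron of all
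tuples $(u,(w^S)_{S\in\cS})$ with
\[
 u\in\R_+^t,\qquad w^S\in C_u,\qquad w^S_i\le K\qquad(S\in\cS,\ i\notin S).
\]
Call $\cS$ \emph{good} if the cone $Q(\cS,0)$ contains an integer point
$(r,(\bar w^S)_{S\in\cS})$ with $r\ne0$. Fix one such point for each good type.
Then fix $K\ge0$ at least as large as all entries of these points.

For $w\in\R_+^{t+n}$ let $S(w)=\{i:w_i>K\}$. Assign to each $u\in\Z_+^t$ the
type $\cS(u)=\{S(w):w\in C_u\}$.

Suppose that $\cS(u)$ is good, with chosen point $(r,(\bar w^S))$, and let
$w\in C_u$. The integer point $\bar w^{S(w)}\in C_r$ is zero outside $S(w)$ and
at most $K$ on $S(w)$. Hence $w$ dominates it.

Suppose that $\cS$ is not good. By ($*$), the sum $u_1+\dots+u_t$ is bounded on
$Q(\cS,K)$. Every $u$ of type $\cS$ extends to a point of $Q(\cS,K)$: for each
$S\in\cS$, take $w^S\in C_u$ with $S(w^S)=S$. So only finitely many
$u\in\Z_+^t$ have type~$\cS$.

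Let $U$ consist of the chosen vectors $r$ and of all $u$ whose type is not
good.
\end{proof}

\subsection{Generating sets}
It remains to apply the lemma repeatedly.

\begin{Theorem}\label{thm:F}
The vectors $z\in GU$ with $\cA(z)\ne\emptyset$ form a finite generating set of
the fibers \eqref{fiber}.
\end{Theorem}

\begin{proof}
Let $u\in\Z_+^t$ and $\cA(Gu)\ne\emptyset$. We represent $Gu$ and $\cA(Gu)$ by
induction on $u_1+\dots+u_t$. If $u\in U$, then $Gu$ is itself a generator.
Otherwise take $r$ from Lemma~\ref{lem:split}. For each $x\in\cA(Gu)$, the
point $(u,x)$ dominates an integer point $(r,y)\in C_r$. Thus $u-r\in\Z_+^t$,
$y\in\cA(Gr)$ and $x-y\in\cA(G(u-r))$. Together with superadditivity this gives
\[
 \cA(Gu)=\cA(Gr)+\cA(G(u-r)).
\]
Both summands are nonempty. So $Gr$ is a generator, and the induction
hypothesis applies to $u-r$.
\end{proof}

The next two remarks are not needed for the main result.

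\begin{Remark}
The finiteness of the set of nonempty atomic fibers follows. Let
$\cA(z)\neq\emptyset$ and $z\notin GU\cup\{0\}$, and let $z'$ be a nonzero
generator used in the representation of~$z$. Then $z-z'\in M\setminus\{0\}$ and
$\cA(z)\subseteq\cA(z')+\cA(z-z')\subseteq\cA(z)$. So $\cA(z)$ decomposes with
respect to~$M$.
\end{Remark}

\begin{Remark}
For $p=n$, Dickson's lemma can replace ($*$). It says that any infinite subset
of $\Z_+^N$ contains two comparable points. Define $\cS(u)$ from the integer
points of $C_u$ only. If infinitely many $u$ have type~$\cS$, extend each to an
integer point of $Q(\cS,K)$. Infinitely many of these points agree in all
coordinates $w_i^S$ with $i\notin S$, and two of those are comparable. Their
difference shows that $\cS$ is good.
\end{Remark}

\subsection{Projections of fibers and polytopes}
We can now state the main result in its unconditional form.

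\begin{Theorem}\label{thm:main}
Let $M\subseteq\Z^d$ be a finitely generated monoid. Consider one of the
following families, indexed by $z\in M$ and empty for $z\notin M$:
\begin{enumerate}
\item[(i)] the integer, continuous or mixed-integer fibers \eqref{fiber};
\item[(ii)] their images under a fixed linear map;
\item[(iii)] the polyhedra $P_z=\{y\in\R^m:Wy\le z\}$ of a fixed matrix
$W\in\Z^{d\times m}$.
\end{enumerate}
Then the family has a finite generating set. With this one set, \eqref{ILP}
reformulates every Minkowski program over the family, and every compatible
truncation of such a program.
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:F} gives a generating set in case (i). It also serves in case
(ii), because linear maps commute with Minkowski sums. Case (iii) is an
instance of (ii): $P_z$ is the image of the continuous fiber of
$(W,-W,\mathrm{Id})$ under $(y^+,y^-,s)\mapsto y^+-y^-$. Now apply
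Theorem~\ref{thm:R} and Corollary~\ref{cor:tr}.
\end{proof}

In (iii) the polyhedra need not be bounded, and the extra condition on $M$ in
\citet*[Lemma~4.4]{EKL} is not needed.

\section{Design of survivable networks}\label{sec:net}

In this section we recover the application. Fix a digraph $(V,E)$ and terminal
pairs $(s_l,t_l)$, $l=1,\dots,q$. For capacities $c\in\Z_+^E$ and demands
$d\in\Z_+^q$, let $\cA(c,d)$ be the set of nonnegative solutions
$x=(f,\rho,e)$ of
\begin{align*}
 \textstyle\sum_l f^l_a+\rho_a&=c_a&&(a\in E),\\
 f^l(\delta^+(s_l))-f^l(\delta^-(s_l))+e_l&=d_l&&(l=1,\dots,q),\\
 f^l(\delta^+(v))-f^l(\delta^-(v))&=0&&(l=1,\dots,q,\ v\ne s_l,t_l).
\end{align*}
We take integer solutions for integral routing and real solutions for
fractional routing. Here $\rho_a$ is unused capacity and $e_l$ is unserved
demand. The $e_l$ play the part of the auxiliary arcs of \citet*{EKL}. These
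sets are fibers \eqref{fiber} for $M=\Z_+^E\times\Z_+^q\times\{0\}$. All of
them are nonempty, since they contain $(0,c,d)$.

\begin{Definition}
A \emph{state} $\sigma$ consists of a set $F_\sigma$ of failed arcs, a set
$L_\sigma$ of commodities, an arc $a_\sigma$ and a number
$\alpha_\sigma\in[0,1]$. The pair $(c,d)$ \emph{survives} $\sigma$ if the
demands of $L_\sigma$ can be routed within the capacities~$c$, avoiding
$F_\sigma$ and placing at most $\alpha_\sigma c_{a_\sigma}$ units
on~$a_\sigma$.
\end{Definition}

This covers simultaneous total failures of arcs, together with a partial
failure of one arc if $\alpha_\sigma<1$. When nodes fail, $F_\sigma$ contains
the arcs at these nodes, and $L_\sigma$ omits the commodities with a terminal
there. The no-fault state has $F_\sigma=\emptyset$, $L_\sigma=\{1,\dots,q\}$
and $\alpha_\sigma=1$.

Let $Z_\sigma$ be the face of the nonnegative orthant on which $f_a^l=0$ for
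all $a\in F_\sigma$ and all~$l$, and $e_l=0$ for all $l\in L_\sigma$. For a
subset $X$ of the orthant put
\[
 \kappa_\sigma(X)=\inf\Bigl\{\sum\nolimits_l f^l_{a_\sigma}:
 (f,\rho,e)\in X\cap Z_\sigma\Bigr\},\qquad\inf\emptyset=+\infty.
\]

\begin{Corollary}
There are finitely many pairs $(c^j,d^j)$, $j\in J$, depending only on the
digraph and the terminals, with the following property. For any costs~$\gamma$,
demands $\bar d$ and finite set $\Sigma$ of states, the problem of minimizing
$\gamma^Tc$ over all $c\in\Z_+^E$ such that $(c,\bar d)$ survives every
$\sigma\in\Sigma$ is reformulated by
\begin{align*}
\min\quad&\sum_{j\in J}(\gamma^Tc^j)\lambda_j\\
\st\quad&\sum_{j\in J}d^j\lambda_j=\bar d,\quad\lambda\in\Z_+^J,\\
&\sum_{j\in J}\bigl[\kappa_\sigma(\cA(c^j,d^j))
 -\alpha_\sigma c^j_{a_\sigma}\bigr]\lambda_j\le0\qquad(\sigma\in\Sigma).
\end{align*}
\end{Corollary}

\begin{proof}
As an infimum, $\kappa_\sigma$ is antitone. It is Minkowski-additive because
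$(X+Y)\cap Z_\sigma=(X\cap Z_\sigma)+(Y\cap Z_\sigma)$ for subsets $X,Y$ of the
orthant. A routing of $L_\sigma$ that avoids $F_\sigma$ gives a point of
$\cA(c,d)\cap Z_\sigma$ if we put $f^l=0$ and $e_l=d_l$ for $l\notin L_\sigma$.
Conversely, such a point gives a routing if we discard these commodities. Since
$\cA(c,d)$ is compact, a finite infimum is attained. Hence $(c,d)$ survives
$\sigma$ exactly when
$\kappa_\sigma(\cA(c,d))-\alpha_\sigma c_{a_\sigma}\le0$. The design problem is
thus a Minkowski program, and Theorem~\ref{thm:main} applies.
\end{proof}

The same proof works for the path formulation, with $f_a^l$ read as the total
flow on the paths of commodity $l$ through~$a$.

\section*{Conclusions}
The reformulation of Minkowski programs over fibers and polytopes needs nothing
beyond Farkas' lemma. The set $U$ does not depend on which variables are
integer, so one generating set serves for integral and fractional routing. This
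set need not be minimal. For computing atomic fibers we refer to \citet*{EHK},
and for bounds on the size of a summand to \citet{CEPVW}. \citet*{HKW} also
bound the number of distinct summands of a polytope. The reformulation does not
use that bound, and we have not reproved it.

\end{document}
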